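\documentclass[preprint,10pt,authoryear]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\UU}{\mathscr{U}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Av}{\mathbf{A}_\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\D}{\mathrm{D}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

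\begin{frontmatter}

\title{Subgame-perfect equilibria without variational equations:\\ a short proof of a corrected maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mastrogiacomo and Tarsia characterize the equilibrium policies of a scalar time-inconsistent recursive control problem by a minimum condition for a second-order Hamiltonian at the initial time. We give a short proof under their hypotheses on the coefficients, for an arbitrary Borel control domain. It uses no variational equation: a quadratic polynomial in the true state difference nearly solves the perturbed backward equation, and the error is read off from Taylor's formula in one real variable. The statement needs two provisos which are absent from the original. The initial time must be a right Lebesgue point of the candidate control and of the two martingale integrands in the Hamiltonian. For sufficiency on a non-compact control domain, deviations must also be tight and have a bounded moment of some order greater than two, on average near that time. Examples show that the statement is false if either proviso is dropped.
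\end{abstract}

\begin{keyword}
Backward stochastic differential equation \sep equilibrium policy \sep maximum principle \sep spike variation \sep time-inconsistency.
\MSC[2020] 93E20 \sep 60H30 \sep 49K45.
\end{keyword}

\end{frontmatter}

\section*{Introduction}

This paper is concerned with stochastic control problems whose cost solves a backward stochastic differential equation (BSDE) with data depending on the initial time. A plan that is optimal today may then cease to be optimal tomorrow. Following~\citet{strotz}, one looks instead for a policy from which no future self wants to deviate. In continuous time this is expressed through deviations on a vanishing interval $[t,t+\eps]$; see~\citet{EL} and~\citet{EP}, and~\citet{HJZ} for the open-loop formulation. For recursive costs we refer to~\citet{DE} and~\citet{EPQ}.

The main theorem of~\citet{MT}, Theorem~1 in the arXiv version, asserts that a policy is an equilibrium if and only if, for each initial pair $(t,x)$, it minimizes a generalized second-order Hamiltonian at time $t$. The proof has two layers. The first is the expansion of the state through the two variational equations of~\citet{peng}, with five moment estimates taken from~\citet[Chap.~3, Thm.~4.4]{YZ}. The second is the expansion of the cost due to~\citet{hu}, which requires a variational BSDE and two further rounds of estimates.

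Our aim is to remove both layers. Let $\bar Y$ be the unperturbed cost process, $p$ and $P$ the adjoint processes, and $\xi$ the difference between the perturbed and the unperturbed state. We substitute
\[
\bar Y+p\,\xi+\tfrac12P\xi^2
\]
into the perturbed BSDE. The residual is an explicit function of the real number $\xi$. Its value at zero is the increment of the Hamiltonian. Off the spike this value vanishes, and the adjoint equations say exactly that the first two derivatives vanish too. One linearization then expresses the cost increment through the residual. The only estimate needed on the perturbed system is $\xi=O(\sqrt\eps)$.

The adjoint equations, the Hamiltonian and the idea of subtracting a quadratic expression from the cost are due to~\citet{hu}, who builds that expression from the variational processes. The linearization is the classical one of~\citet{EPQ}. Comparing two controls directly is not new either. For non-recursive costs,~\citet{MY} represent the cost difference through the Hamiltonian and the adjoint processes. Direct estimates of this difference underlie the successive approximation schemes of~\citet{KSS} and~\citet{JXb}, and that of~\citet{JXa}, who treat recursive costs by a Girsanov transformation and BMO estimates. Another route, which goes back to~\citet{pengfield} and is developed by~\citet{AA} and~\citet{MMT}, uses the whole random field of conditional costs. The last paper, on non-recursive problems with jumps, also avoids expanding the state, but must first construct this field and assumes at least seven bounded derivatives. Our polynomial plays the role of the second-order Taylor polynomial of such a field. What we add is the observation that the polynomial alone suffices, for recursive costs and $C^2$ data, and that its residual can be estimated by calculus in one variable.

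We emphasize that the original statement cannot be proved word for word, because it is false (Section~\ref{sec:examples}). Its proof applies Lebesgue's differentiation theorem at the prescribed point $s=t$, for every deviation, although that theorem gives information only at almost every point. Moreover, two arguments of the Hamiltonian are defined only for almost every time. This difficulty with diagonal values was pointed out by~\citet{ham}, who characterizes open-loop equilibria by extending Hu's variational method. We therefore assume explicitly that $t$ is a Lebesgue point (Assumption~\ref{ass:diag}). For sufficiency we also ask that deviations be \emph{tame} (Definition~\ref{def:tame}). This is no restriction if the control domain is compact, and on any domain it allows every deviation that itself has a Lebesgue point at $t$, in a mean of order greater than two.

In summary, the paper contains the following.
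\begin{itemize}
\item[--] A direct proof of the first-order expansion of the cost at every initial time, under a local moment bound and with no Lebesgue point condition (Lemma~\ref{lem:key}).
\item[--] The equivalence of the three conditions of~\citet{MT}, under their hypotheses on the coefficients and the two provisos above (Theorem~\ref{th:main}).
\item[--] Examples showing that neither proviso can be omitted.
\end{itemize}

Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:problem} describes the problem. Section~\ref{sec:prelim} states the two textbook results on Lipschitz equations that we use. The maximum principle is proved in Section~\ref{sec:mp}, except for the expansion of the cost, which occupies~\ref{app}. The examples are in Section~\ref{sec:examples}, and Section~\ref{sec:concl} concludes.

\section{Notation}\label{sec:notation}

Let $T\in(0,\infty)$, let $W$ be a one-dimensional Brownian motion on a complete probability space $(\Omega,\FF,\PP)$, and let $\F=(\FF_s)_{s\le T}$ be its completed filtration. Processes live on $[t,T]$, for an initial time $t<T$, and are progressively measurable.
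\begin{itemize}
\item $\lesssim$. Inequality up to a deterministic constant independent of $\eps$ and of all variables.
\item $\|\cdot\|_\lambda$. The norm of $L^\lambda=L^\lambda(\Omega)$. We put $L^{\infty-}=\bigcap_{\lambda<\infty}L^\lambda$.
\item $\varphi^*$. The supremum of $|\varphi(s)|$ over $s\in[t,T]$.
\item $E^\eps$. The interval $[t,t+\eps]$. All limits and Landau symbols refer to $\eps\downarrow0$ unless stated otherwise.
\item $\Av$. The average
\[
\Av[\varphi]=\frac1\eps\,\E\int_{E^\eps}\varphi(s)\,ds=\E\int_0^1\varphi(t+\eps\tau)\,d\tau .
\]
\item $k,r$. An arbitrary fixed exponent $k>2$, and a number $r$ with $\frac12+\frac1k<\frac1r<1$. In particular $1<r<\min\{2,k/2\}$.
\end{itemize}

\section{Problem formulation}\label{sec:problem}

Let $U\subseteq\R^n$ be a non-empty Borel set and $I\subseteq\R$ a non-empty open interval. The data are deterministic real functions $b(s,x,u)$, $\sigma(s,x,u)$, $f(s,x,u,y,z;t)$ and $h(x;t)$ of $s\in[0,T]$, $t\in[0,T)$, $u\in U$ and $x,y,z\in\R$. The following hypothesis is that of~\citet{MT} and is in force throughout.

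\begin{assumption}\label{ass:coef}
The four functions are jointly continuous. For each $t$, and for $s\in[t,T]$, they are bounded in absolute value by a constant times $1+|x|+|u|+|y|+|z|$, and they have first and second derivatives in $(x,y,z)$ which are bounded and continuous in $(x,u,y,z)$.
\end{assumption}

\begin{definition}[Controls and cost]
The set $\UU[t,T]$ of \emph{admissible controls} consists of the $U$-valued processes $u$ with $\E\int_t^T|u|^2ds<\infty$. For such $u$ and $x\in I$, let $(X,Y,Z)$ solve
\begin{equation}\label{eq:fbsde}
\begin{aligned}
dX&=b(s,X,u)\,ds+\sigma(s,X,u)\,dW, & X(t)&=x,\\
dY&=-f(s,X,u,Y,Z;t)\,ds+Z\,dW, & Y(T)&=h(X(T);t)
\end{aligned}
\end{equation}
(see Section~\ref{sec:prelim}). The \emph{cost} of $u$ is $J(u;t,x)=\E\,Y(t)$.
\end{definition}

\begin{remark}
In~\citet{MT} the cost is written both as $Y(t)$ and as $\E\,Y(t)$. The expectation is needed when $u$ depends on $\FF_t$. Controls there are integrable to an unspecified power, at least $2$. Our results hold for any such class, since sufficiency passes to subclasses and necessity uses only bounded deviations.
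\end{remark}

\begin{definition}[Tame control]\label{def:tame}
A control $u\in\UU[t,T]$ is \emph{tame} if
\[
\Av\bigl[|u|^k\bigr]=O(1)\qquad\text{and}\qquad
\inf_{K\subseteq U\text{ compact}}\ \limsup_{\eps\downarrow0}\Av\bigl[\ind_{\{u\notin K\}}\bigr]=0 .
\]
\end{definition}

\begin{remark}\label{rem:tame}
Tameness holds in the following cases.
\begin{itemize}
\item If $U$ is compact, every admissible control is tame.
\item If $U$ is closed, the first condition implies the second by Markov's inequality. Hence every control with $\sup_s\E|u(s)|^k<\infty$ is tame.
\item For any $U$, a control is tame if $\Av[|u-u_0|^k]\to0$ for some $U$-valued $u_0\in L^k$. Indeed, every law on $U$ is tight, and a sequence of tight laws converging weakly to a tight law is uniformly tight \citep[Sect.~11.5]{dudley}. This handles $\eps=2^{-j}$, and $\Av\le2\mathbf{A}_{2^{-j}}$ on non-negative processes when $2^{-j-1}\le\eps\le2^{-j}$.
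\end{itemize}
\end{remark}

\begin{definition}[Equilibrium policy]\label{def:eq}
A \emph{policy} is a measurable map $\Pi\colon[0,T]\times I\to U$ such that, for each $(t,x)\in[0,T)\times I$, the state equation with feedback $u(s)=\Pi(s,X(s))$ has a unique square-integrable $I$-valued solution $\bar X$, and $\bar u(s)=\Pi(s,\bar X(s))$ is admissible. For a \emph{deviation} $u\in\UU[t,T]$, the \emph{spike variation} $\bar u^\eps$ equals $u$ on $E^\eps$ and $\bar u$ elsewhere. The policy is an \emph{equilibrium} if
\begin{equation}\label{eq:eq}
\liminf_{\eps\downarrow0}\frac{J(\bar u^\eps;t,x)-J(\bar u;t,x)}{\eps}\ge0
\end{equation}
for all $(t,x)$ and all $u\in\UU[t,T]$. It is an \emph{equilibrium against tame deviations} if~\eqref{eq:eq} holds for all $(t,x)$ and all tame $u$.
\end{definition}

The solutions of~\eqref{eq:fbsde} for $\bar u$ and $\bar u^\eps$ are denoted by $(\bar X,\bar Y,\bar Z)$ and $(X^\eps,Y^\eps,Z^\eps)$.

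\section{Some preliminary results}\label{sec:prelim}

Besides It\^o's formula, the proof of Theorem~\ref{th:main} uses only the basic theory of Lipschitz equations. See~\citet[Chap.~3]{zhang} for the first statement and~\citet[Sect.~4]{BDHPS} for the second. In both, $\lambda\ge2$ and the coefficients may be random and progressively measurable.

\begin{proposition}\label{prop:sde}
Let $t<T'\le T$, and let $a(s,\cdot)$ and $c(s,\cdot)$ be $L$-Lipschitz. If the right-hand side below is finite, the equation $d\eta=a(s,\eta)\,ds+c(s,\eta)\,dW$, $\eta(t)=\eta_0\in\R$, has a unique solution on $[t,T']$, and
\[
\Bigl\|\sup_{[t,T']}|\eta|\Bigr\|_\lambda\le C(\lambda,L,T)\Bigl(|\eta_0|+\Bigl\|\Bigl(\int_t^{T'}\bigl(a(s,0)^2+c(s,0)^2\bigr)ds\Bigr)^{1/2}\Bigr\|_\lambda\Bigr).
\]
\end{proposition}

\begin{proposition}\label{prop:bsde}
Let $F(s,y,z)$ be uniformly Lipschitz in $(y,z)$, let $\chi$ be $\FF_T$-measurable, and suppose that $|\chi|+\int_t^T|F(s,0,0)|\,ds\in L^\lambda$. Then $dY=-F(s,Y,Z)\,ds+Z\,dW$, $Y(T)=\chi$, has a unique solution with $Y^*+(\int_t^TZ^2ds)^{1/2}\in L^\lambda$.
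\end{proposition}

\section{A maximum principle: necessary and sufficient conditions}\label{sec:mp}

Fix a policy $\Pi$ and a pair $(t,x)$. We suppress the parameter $t$, so that $\bar Z(t)$, $q(t)$ and $\delta\HH(t,v)$ below are the quantities $\bar Z(t;t)$, $q(t;t)$ and $\delta\HH(t;t,v)$ of~\citet{MT}. A bar over a coefficient or one of its derivatives means evaluation along $(s,\bar X,\bar u,\bar Y,\bar Z)$. The gradient and the Hessian of $f$ in $(x,y,z)$ are $\D f$ and $\D^2f$.

\begin{definition}[Adjoint processes]
The pairs $(p,q)$ and $(P,Q)$ solve
\[
dp=-g\,ds+q\,dW,\quad p(T)=h_x(\bar X(T)),\qquad
dP=-G\,ds+Q\,dW,\quad P(T)=h_{xx}(\bar X(T)),
\]
where, with $\bar\nu=(1,p,\bar\sigma_xp+q)$,
\begin{align}
g&=(\bar b_x+\bar f_z\bar\sigma_x+\bar f_y)p+(\bar\sigma_x+\bar f_z)q+\bar f_x,\label{eq:g}\\
G&=(2\bar b_x+\bar\sigma_x^2+2\bar f_z\bar\sigma_x+\bar f_y)P+(2\bar\sigma_x+\bar f_z)Q
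+\bar b_{xx}p+\bar\sigma_{xx}(\bar f_zp+q)+\bar\nu\,\D^2\bar f\,\bar\nu^{\mathsf T}.\label{eq:G}
\end{align}
\end{definition}

Both equations are linear with bounded coefficients and bounded terminal values. The inhomogeneous term is bounded in the first and is $\lesssim1+p^2+q^2$ in the second. Applying Proposition~\ref{prop:bsde} to one and then to the other, for every $\lambda$, we obtain unique solutions with
\begin{equation}\label{eq:mom}
p^*,\ P^*,\ \int_t^T\Lambda^2ds\ \in L^{\infty-},\qquad\text{where }\Lambda=1+|p|+|q|+|P|+|Q|.
\end{equation}

\begin{definition}[Generalized Hamiltonian of second order]
For $v\in U$, let $\delta b=b(s,\bar X,v)-\bar b$ and $\delta\sigma=\sigma(s,\bar X,v)-\bar\sigma$. Along the candidate, the Hamiltonian and its increment are
\begin{align*}
\HH(s,v)&=p\,b(s,\bar X,v)+q\,\sigma(s,\bar X,v)+\tfrac12P(\delta\sigma)^2+f(s,\bar X,v,\bar Y,\bar Z+p\,\delta\sigma),\\
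\delta\HH(s,v)&=\HH(s,v)-\HH(s,\bar u(s)),
\end{align*}
all processes being taken at time $s$.
\end{definition}

Put $m(s,v)=1+|\delta b|+|\delta\sigma|$. Linear growth gives
\begin{equation}\label{eq:growth}
\begin{aligned}
m&\lesssim1+|\bar X|+|\bar u|+|v|,\\
|\delta\HH|&\lesssim(1+|p|+|q|)\,m+|P|\,m^2+|\bar X|+|\bar Y|+|\bar Z|+|\bar u|+|v|.
\end{aligned}
\end{equation}

The substance of the theorem lies in the next lemma, whose proof is given in~\ref{app}.

\begin{lemma}[Expansion of the cost]\label{lem:key}
Let $u\in\UU[t,T]$ satisfy
\begin{equation}\label{eq:m}
\Av\bigl[m(s,u(s))^k\bigr]=O(1).
\end{equation}
Then
\[
J(\bar u^\eps;t,x)-J(\bar u;t,x)=\E\int_{E^\eps}\delta\HH(s,u(s))\,ds+o(\eps).
\]
\end{lemma}

\begin{remark}\label{rem:m}
Condition~\eqref{eq:m} holds whenever $\Av[|u|^k+|\bar u|^k]=O(1)$: Proposition~\ref{prop:sde} then bounds $\sup_{E^\eps}|\bar X|$ in $L^k$, and~\eqref{eq:growth} applies. If $b(s,0,v)$ and $\sigma(s,0,v)$ are bounded, as in~\citet[Chap.~3]{YZ}, it holds for all admissible controls, because $m\lesssim1+\bar X^*\in L^{\infty-}$.
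\end{remark}

To pass from the average to the value at $s=t$, that value has to be tied to the nearby ones. Compare Property~(D) of~\citet{ham}.

\begin{assumption}\label{ass:diag}
For each $(t,x)$, the time $t$ is a right Lebesgue point of $\bar u$ and of the chosen representatives of $\bar Z$ and $q$, in the sense that
\[
\Av\bigl[\,|\bar u-\bar u(t)|^k+|\bar Z-\bar Z(t)|^2+|q-q(t)|^2\,\bigr]\to0 .
\]
\end{assumption}

This holds, for instance, if $\bar u$ is right-continuous at $t$ in $L^k$ and $\bar Z,q$ are so in $L^2$. It implies that $\bar Z(t),q(t)\in L^2$ and, since $\bar u(t)=\Pi(t,x)$, that $\Av[|\bar u|^k]=O(1)$.

\begin{lemma}\label{lem:freeze}
Under Assumption~\ref{ass:diag}, every tame deviation $u$ satisfies
\begin{equation}\label{eq:freeze}
\frac{J(\bar u^\eps;t,x)-J(\bar u;t,x)}{\eps}=\Av\bigl[\delta\HH(t,u(s))\bigr]+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Put $s=t+\eps\tau$ and work on the probability space $[0,1]\times\Omega$. By Lemma~\ref{lem:key} and Remark~\ref{rem:m}, it suffices to show that $d_\eps=\delta\HH(s,u(s))-\delta\HH(t,u(s))$ tends to $0$ in $L^1$.

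The increment $\delta\HH(s,v)$ is a fixed continuous function of $v$ and of the vector $\Theta(s)$ formed by $s$ and the values of $\bar X,\bar u,\bar Y,\bar Z,p,q,P$ at $s$. By path continuity and Assumption~\ref{ass:diag}, $\Theta(s)\to\Theta(t)$ in probability. Hence $\sup_{v\in K}|\delta\HH(s,v)-\delta\HH(t,v)|\to0$ in probability for every compact $K\subseteq U$. As $u$ is tame, $d_\eps\to0$ in probability.

For small $\eps$, the variable $u(s)$ is bounded in $L^k$. Both at $s$ and at $t$, the variables $\bar X,\bar u$ are bounded in $L^k$, the variables $\bar Y,\bar Z,q$ in $L^2$, and $p,P$ in every $L^\lambda$. By~\eqref{eq:growth} and H\"older's inequality, $d_\eps$ is bounded in $L^r$, hence uniformly integrable.
\end{proof}

\begin{corollary}[Sufficient conditions]\label{cor:suff}
Under Assumption~\ref{ass:diag}, if almost surely $\delta\HH(t,v)\ge0$ for all $v\in U$, then~\eqref{eq:eq} holds at $(t,x)$ for every tame deviation.
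\end{corollary}

\begin{proof}
The average in~\eqref{eq:freeze} is non-negative.
\end{proof}

\begin{theorem}[Maximum principle]\label{th:main}
Suppose that Assumption~\ref{ass:coef} holds, and let $\Pi$ be a policy satisfying Assumption~\ref{ass:diag}. The following are equivalent.
\begin{itemize}
\item[\textbf{1.}] $\Pi$ is an equilibrium against tame deviations.
\item[\textbf{2.}] For every $(t,x)$ and every $v\in U$, almost surely $\delta\HH(t,v)\ge0$.
\item[\textbf{3.}] For every $(t,x)$, almost surely $\Pi(t,x)\in\operatorname*{arg\,min}_{v\in U}\HH(t,v)$.
\end{itemize}
In particular, for any $U$, if $\Pi$ is an equilibrium then \textbf{2} and \textbf{3} hold. If $U$ is compact, each of them is equivalent to $\Pi$ being an equilibrium.
\end{theorem}

\begin{proof}
Conditions \textbf{2} and \textbf{3} are equivalent because $\bar u(t)=\Pi(t,x)$, the set $U$ is separable and $\HH(t,\cdot)$ is continuous. Corollary~\ref{cor:suff} gives $\mathbf{3}\Rightarrow\mathbf{1}$.

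For $\mathbf{1}\Rightarrow\mathbf{2}$ we use the same test control as~\citet{MT}. Let $\NN=\{\delta\HH(t,v)<0\}\in\FF_t$, and let $u$ equal $v$ on $\NN$ and $\Pi(t,x)$ off $\NN$, at all times. This control takes two values, so it is tame. By~\eqref{eq:eq} and~\eqref{eq:freeze}, $\E[\ind_\NN\,\delta\HH(t,v)]\ge0$, whence $\PP(\NN)=0$.

The last assertions follow from Definition~\ref{def:eq} and the first item of Remark~\ref{rem:tame}.
\end{proof}

\begin{remark}
In~\citet{MT}, condition \textbf{3} is stated for the case where $\bar Z(t)$ and $q(t)$ are deterministic. We did not need this, but it is automatic under Assumption~\ref{ass:diag}, by an argument of Yamada--Watanabe type. Let $t>0$, the case $t=0$ being trivial. The process $\Xi=(\bar X,\bar Y,p,P,\int_t^\cdot\bar Z\,ds,\int_t^\cdot q\,ds,\int_t^\cdot Q\,ds)$ encodes the unique solution of a system with deterministic data driven by $\hat W=(W(s)-W(t))_{s\ge t}$. Write $\Xi=\Psi(W|_{[0,t]},\hat W)$. If $W'$ is $\FF_t$-measurable and has the law of $W|_{[0,t]}$, then $\Psi(W',\hat W)$ is again an adapted solution, so it equals $\Xi$. The atomless $\sigma$-algebra $\FF_t$ carries two independent such $W'$. Thus $\Xi$ is conditionally independent of itself given $\hat W$, which means that it is a function of $\hat W$. By Assumption~\ref{ass:diag}, $\bar Z(t)$ and $q(t)$ are $L^2$-limits of difference quotients of $\Xi$. So they, like $\bar Y(t)$, $p(t)$ and $P(t)$, are both $\FF_t$-measurable and independent of $\FF_t$, hence constant.
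\end{remark}

\section{Two counterexamples}\label{sec:examples}

In this section $I=\R$, $b=h=0$, and $f$ does not depend on $(x,y,z)$. Then $p=P=0$, the processes $q,Q$ vanish almost everywhere, and $J(u;t,x)=\E\int_t^Tf(s,u(s);t)\,ds$. Assumption~\ref{ass:coef} holds in every case.

\begin{example}[Assumption~\ref{ass:diag} cannot be omitted]
Take $U=[0,1]$, $f=u$ and $\sigma=0$. Let $\Pi(s,x)$ be $1$ for $s=0$ and $0$ otherwise. Its cost is zero from every initial pair, so it is optimal and a fortiori an equilibrium. For $t=0$, however, $\delta\HH(0,0)=-1$, whatever the representatives of $\bar Z$ and $q$. Thus \textbf{1} holds and \textbf{2} fails.

Now take $\sigma=u$ and $\Pi\equiv1$, with the same $U$ and $f$. The deviation $u\equiv0$ lowers the cost by $\eps$. Yet the representative $q(s)=-\ind_{\{s=t\}}$ gives $\delta\HH(t,\cdot)=0$. Thus \textbf{2} holds and \textbf{1} fails.
\end{example}

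\begin{example}[Tameness cannot be omitted]
Take $U=[0,\infty)$, $\sigma=0$, $\Pi\equiv0$ and
\[
f(s,u;t)=-\min\{1,\,u\,\ell(|s-t|)\},\qquad \ell(a)=\frac1{\log(e+1/a)},\quad\ell(0)=0 .
\]
Assumption~\ref{ass:diag} holds with $\bar u=\bar Z=q=0$, and $\delta\HH(t,\cdot)=0$, so \textbf{2} and \textbf{3} hold. The deviation $u(s)=1/\ell(s-t)$, $s>t$, is integrable to every power. It gives $J(\bar u^\eps;t,x)-J(\bar u;t,x)=-\eps$, so~\eqref{eq:eq} fails. Hence no choice of the exponent in the definition of admissible controls rescues the unrestricted statement, even for bounded coefficients.
\end{example}

\section{Conclusions}\label{sec:concl}

With diagonal values understood as Lebesgue values, and with tame deviations, the maximum principle for equilibrium policies follows from It\^o's formula, Taylor's formula and the basic estimates for Lipschitz equations. The argument also explains the form of the adjoint equations and of the Hamiltonian, which are Taylor coefficients of the single function $\Phi_v$ defined below.

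We have not treated the vector-valued extension or the portfolio application in~\citet{MT}. It would also be useful to have general conditions on $\Pi$ and on the coefficients which guarantee Assumption~\ref{ass:diag}.

\appendix

\section{A proof of Lemma~\ref{lem:key}}\label{app}

\noindent\emph{Step 1. A function of one real variable.} Fix $(s,\omega)$ and omit it from the notation. For $v\in U$ and $\xi\in\R$, define
\begin{gather*}
B_v(\xi)=b(s,\bar X+\xi,v)-\bar b,\qquad S_v(\xi)=\sigma(s,\bar X+\xi,v)-\bar\sigma,\\
\YY(\xi)=\bar Y+p\xi+\tfrac12P\xi^2,\qquad
\ZZ_v(\xi)=\bar Z+q\xi+\tfrac12Q\xi^2+(p+P\xi)S_v,\\
\Phi_v(\xi)=f(s,\bar X+\xi,v,\YY,\ZZ_v)+(p+P\xi)B_v+(q+Q\xi)S_v+\tfrac12PS_v^2,\\
R_v(\xi)=\Phi_v(\xi)-\bar f-g\xi-\tfrac12G\xi^2 .
\end{gather*}
Differentiate in $\xi$, dropping the index $v$ and writing $\nu=(1,p+P\xi,\ZZ')$:
\begin{align*}
\ZZ'&=q+Q\xi+PS+(p+P\xi)S',\qquad \ZZ''=Q+2PS'+(p+P\xi)S'',\\
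\Phi'&=\D f\cdot\nu+PB+(p+P\xi)B'+QS+(q+Q\xi)S'+PSS',\\
\Phi''&=\nu\,\D^2f\,\nu^{\mathsf T}+f_yP+f_z\ZZ''+2PB'+(p+P\xi)B''+2QS'+(q+Q\xi)S''+P\bigl((S')^2+SS''\bigr).
\end{align*}
For $v=\bar u$ and $\xi=0$ we have $B=S=0$ and $\nu=\bar\nu$. Comparing with the definition of $\delta\HH$ and with~\eqref{eq:g} and~\eqref{eq:G}, we find
\begin{equation}\label{eq:jet}
\Phi_v(0)=\bar f+\delta\HH(s,v),\qquad \Phi_{\bar u}'(0)=g,\qquad\Phi_{\bar u}''(0)=G .
\end{equation}
The first two derivatives of $B$, $S$ and $f$ are bounded, and $|B_v|+|S_v|\lesssim m(s,v)+|\xi|$ with $m(s,\bar u)=1$. So the same formulas give
\begin{equation}\label{eq:der}
|\Phi_v'(\xi)|\lesssim\Lambda\,\bigl(m(s,v)+|\xi|\bigr)\quad\text{for all }\xi,\qquad
|\Phi_{\bar u}''(\xi)|\lesssim\Lambda^2\quad\text{for }|\xi|\le1 .
\end{equation}

By~\eqref{eq:jet}, $R_{\bar u}$ is the second-order Taylor remainder of the $C^2$ function $\Phi_{\bar u}$. Therefore
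\[
\rho(s,a):=\sup_{0<|\xi|\le a}\frac{|R_{\bar u}(\xi)|}{\xi^2}
\]
decreases to $\rho(s,0):=0$ as $a\downarrow0$. Moreover $\rho(s,a)\lesssim\Lambda^2$ for all $a$. For $|\xi|\le1$ this follows from the second bound in~\eqref{eq:der}. For $|\xi|\ge1$ it follows from $|\Phi_{\bar u}(\xi)-\Phi_{\bar u}(0)|\lesssim\Lambda\xi^2$, $|g|\lesssim\Lambda$ and $|G|\lesssim\Lambda^2$. In the same way, at $s=T$ the difference $h(\bar X(T)+\xi)-\YY(\xi)$ is a Taylor remainder of $h$. Its absolute value is at most $\rho_h(|\xi|)\,\xi^2$, where $\rho_h(a)\lesssim1$ decreases to $0$ as $a\downarrow0$.

For general $v$, \eqref{eq:jet} gives $R_v(\xi)-\delta\HH(s,v)=R_{\bar u}(\xi)+\int_0^\xi(\Phi_v'-\Phi_{\bar u}')$. Hence
\begin{equation}\label{eq:res}
|R_v(\xi)-\delta\HH(s,v)|\lesssim\rho(s,|\xi|)\,\xi^2+\ind_{\{v\ne\bar u\}}\,\Lambda\,\bigl(m(s,v)+|\xi|\bigr)|\xi| .
\end{equation}

\medskip
\noindent\emph{Step 2. The residual along the perturbed state.} From now on, $\eps$ is small and the functions of Step~1 are evaluated at $v=\bar u^\eps(s)$ and $\xi=\xi(s):=X^\eps(s)-\bar X(s)$. So are $m$ and $\delta\HH$; in particular $\delta\HH=0$ off $E^\eps$. We have
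\[
d\xi=B\,ds+S\,dW,\qquad\xi(t)=0 .
\]
These coefficients are uniformly Lipschitz in $\xi$, and at $\xi=0$ they are bounded by $m\ind_{E^\eps}$. Let $M=(\int_{E^\eps}m^2ds)^{1/2}$. Proposition~\ref{prop:sde}, Jensen's inequality and~\eqref{eq:m} yield
\begin{equation}\label{eq:xi}
\|\xi^*\|_k\lesssim\|M\|_k\le\sqrt\eps\,\Av[m^k]^{1/k}=O(\sqrt\eps).
\end{equation}

Put $\Delta=Y^\eps-\YY$. By the bound on the remainder of $h$, by~\eqref{eq:res} and by the Cauchy--Schwarz inequality,
\begin{gather*}
\mathcal E:=|\Delta(T)|+\int_t^T|R-\delta\HH|\,ds\lesssim(M+\xi^*)^2\,\Gamma,\\
\text{where}\quad\Gamma=\rho_h(\xi^*)+\int_t^T\rho(s,\xi^*)\,ds+\Bigl(\int_{E^\eps}\Lambda^2ds\Bigr)^{1/2}.
\end{gather*}
Almost surely $\rho_h(a)+\int_t^T\rho(s,a)\,ds\downarrow0$ as $a\downarrow0$, by dominated convergence. Since $\xi^*\to0$ in probability, so does $\Gamma$. Also $\Gamma\lesssim1+\int_t^T\Lambda^2ds\in L^{\infty-}$ by~\eqref{eq:mom}, so $\Gamma\to0$ in every $L^\lambda$. As $r<k/2$, H\"older's inequality and~\eqref{eq:xi} give
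\begin{equation}\label{eq:err}
\|\mathcal E\|_r=o(\eps).
\end{equation}
For the main term a crude bound suffices. The process $V=|\bar X|+|\bar Y|+|\bar Z|+|\bar u|+|u|$ is square-integrable on $[t,T]\times\Omega$, so~\eqref{eq:growth} gives
\begin{equation}\label{eq:crude}
\Bigl\|\int_{E^\eps}|\delta\HH|\,ds\Bigr\|_r\lesssim\Bigl\|M\Gamma+P^*M^2+\Bigl(\eps\int_{E^\eps}V^2ds\Bigr)^{1/2}\Bigr\|_r=o(\sqrt\eps).
\end{equation}

\medskip
\noindent\emph{Step 3. Linearization.} By It\^o's formula,
\begin{align*}
d\YY&=\bigl[-\bar f-g\xi-\tfrac12G\xi^2+(p+P\xi)B+(q+Q\xi)S+\tfrac12PS^2\bigr]ds+\ZZ\,dW\\
&=\bigl[R-f(s,X^\eps,\bar u^\eps,\YY,\ZZ)\bigr]ds+\ZZ\,dW .
\end{align*}
Subtract this from the equation for $Y^\eps$ and write $\zeta=Z^\eps-\ZZ$. Then
\[
d\Delta=-(\alpha\Delta+\beta\zeta+R)\,ds+\zeta\,dW,\qquad\Delta(t)=Y^\eps(t)-\bar Y(t),
\]
where $(\alpha,\beta)$ is the mean of $(f_y,f_z)(s,X^\eps,\bar u^\eps,\cdot,\cdot)$ over the segment from $(\YY,\ZZ)$ to $(Y^\eps,Z^\eps)$. These coefficients are bounded uniformly in $\eps$, and we need nothing else about them. Let $d\kappa=\kappa(\alpha\,ds+\beta\,dW)$ with $\kappa(t)=1$. Proposition~\ref{prop:sde}, applied to $\kappa$ on $[t,T]$ and to $\kappa-1$ on $E^\eps$, shows that for every $\lambda$
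\begin{equation}\label{eq:kappa}
\|\kappa^*\|_\lambda=O(1),\qquad\Bigl\|\sup_{E^\eps}|\kappa-1|\Bigr\|_\lambda=O(\sqrt\eps).
\end{equation}

By the product rule, $\kappa\Delta+\int_t^\cdot\kappa R\,ds$ is a local martingale. Its supremum is integrable: $\kappa^*\in L^{\infty-}$, while $\Delta^*\in L^r$ by Proposition~\ref{prop:bsde}, \eqref{eq:mom} and~\eqref{eq:xi}, and $\int_t^T|R|\,ds\in L^r$ by~\eqref{eq:err} and~\eqref{eq:crude}. It is therefore a martingale, and we obtain the exact formula
\[
J(\bar u^\eps;t,x)-J(\bar u;t,x)=\E\,\Delta(t)=\E\Bigl[\kappa(T)\Delta(T)+\int_t^T\kappa R\,ds\Bigr].
\]
By H\"older's inequality and~\eqref{eq:err}--\eqref{eq:kappa}, the right-hand side differs from $\E\int_{E^\eps}\delta\HH\,ds$ by at most
\[
\E[\kappa^*\mathcal E]+\E\Bigl[\sup_{E^\eps}|\kappa-1|\int_{E^\eps}|\delta\HH|\,ds\Bigr]=o(\eps)+O(\sqrt\eps)\,o(\sqrt\eps)=o(\eps).
\]
This proves the lemma. \qed

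\end{document}
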